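# The Minimax Loss of Approximate Dynamic Programming with Sweeps and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming is used when a model can be read but its value function cannot be stored. We determine what this restriction costs for algorithms that sweep over the states in a fixed order and keep $B$ bits of memory, with no limit on computation. The architecture is an arbitrary set of at most $2^d$ functions, and it has to fit only optimal value functions. With $A$ actions, rewards in $[0,1]$ and error $\epsilon$ at the true discount factor $\gamma$, the minimax loss is of order $\epsilon/((1-\gamma)^2\log_A B)$, capped at $1/(1-\gamma)$. This holds for $B$ between a fixed polynomial and an exponential in the problem parameters. The upper bound takes $d+1$ sweeps, while the lower bound allows $B$ sweeps before every action.

More generally, let the error depend arbitrarily on the discount factor, and let the optimal value function have span at most $H$. Up to universal constants, the minimax loss per step is then the smallest sum of a discount error and an approximation error over all discount factors $\beta\le\gamma$, whenever this sum is at most $\min\{1,H/\log_A B\}$. One algorithm attains it by selecting a discount factor, without knowing the errors or the span.

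## 1 Introduction

The classical analysis of approximate value and policy iteration turns an error $\epsilon$ per iteration into a loss of $2\gamma\epsilon/(1-\gamma)^2$ [3]. Petrik and Scherrer [15] found that approximate value iteration plays Tetris much better when its discount factor is deliberately lowered. They bounded the loss by a discount error plus an approximation error, and showed that a lower discount factor can reduce this sum. They also warned that their bounds are loose. This leaves open whether the trade-off is inherent in approximate dynamic programming, or whether a better algorithm would remove it.

Later work does not settle the question. Examples that attain the quadratic bound concern particular algorithms [3, 12]. Other algorithms have a loss linear in $1/(1-\gamma)$ when all iterates, or the values of all policies, can be approximated [18, 23]. Lower discount factors have also been justified as regularizers against sampling noise [8, 2], but that explanation does not apply to an exact model.

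Less is known when only the optimal value function can be approximated. The quadratic bound then holds for interpolating architectures [20, 19], and suitably weighted state aggregation does better [21]. The policy guarantee of approximate linear programming depends on well-chosen state weights [5]. Minimizing the Bellman residual gives a linear dependence, but is NP-hard [16]. There are exponential lower bounds for planning with a simulator [6, 22], but they rely on the planner never inspecting most of the model. They do not apply to a method that performs backups at every state.

We let the algorithm read the entire model many times, and limit what it can remember. Let $\epsilon(\beta)$ bound the error with which the architecture represents the optimal value function for the discount factor $\beta$. We prove that the minimax loss is of order

$$\frac{1}{1-\gamma}\ \inf_{\beta\le\gamma}\left[(\gamma-\beta)H+\frac{\epsilon(\beta)}{(1-\beta)\log_A B}\right],$$

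provided that $B$ lies in the range of Assumption 3 and that the infimum is at most $\min\{1,H/\log_A B\}$. The result has three consequences.

- The quadratic bound can be attained with any finite architecture, using polynomial memory and a number of sweeps that does not depend on the horizon.
- No sweeping algorithm with polynomial memory and polynomially many sweeps per action improves on it by more than a logarithmic factor in the worst case. This includes randomized and non-stationary methods, and it remains true for linear architectures.
- Accuracy at lower discount factors can reduce the minimax loss by a power of the horizon, and solving for a single lower discount factor is an optimal way to use it.

Section 2 defines the model and states the main theorem. Section 3 gives the algorithm. It is not efficient in time, but we also give a simple version for linear architectures that loses only a logarithmic factor. Section 4 proves the lower bound by a reduction from communication complexity. Section 5 determines when lowering the discount factor helps.

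## 2 Framework and Notations

We consider Markov decision processes (MDPs) with a finite state set $S$, actions $1,\dots,A$ with $A\ge2$, arbitrary transition probabilities $P$, and rewards $r(s,a)\in[0,1]$. Performance is measured with the discount factor $\gamma<1$, and $K=1/(1-\gamma)$ is the horizon. For $\beta\in[0,\gamma]$, the Bellman operator is

$$L_\beta v(s)=\max_a\Big[r(s,a)+\beta\sum_{s'}P(s'|s,a)v(s')\Big].$$

Its fixed point is $v_\beta$, and $v^\pi_\beta$ is the value of a policy $\pi$. We write $\mathrm{sp}(v)=\max v-\min v$.

The operator $L_\beta$ is monotone and convex, and $L_\beta(v+c)=L_\beta v+\beta c$ for real $c$. Hence, if $\pi$ is greedy for $v$,

$$L_\beta v\le v+c\ \Rightarrow\ v_\beta\le v+\frac{c}{1-\beta},\qquad L_\beta v\ge v-c\ \Rightarrow\ v^\pi_\beta\ge v-\frac{c}{1-\beta}.\tag{1}$$

Theorem 2 of [15] implies that, for $\beta,\beta'\in[0,\gamma]$,

$$\|v_\beta-v_{\beta'}\|_\infty\le K^2|\beta-\beta'|.\tag{2}$$

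**Definition 1.** Fix an integer $d\ge1$, a span bound $H\in[2,K]$, a precision $\epsilon_0\in(0,1]$ and an *error profile* $\epsilon:[0,\gamma]\to[\epsilon_0,\infty]$. A *problem* is an MDP with $|S|\le2^d$, together with an *architecture* $\mathcal F\subseteq[0,K]^S$ with $1\le|\mathcal F|\le2^d$. The problem is *admissible* if

$$\mathrm{sp}(v_\gamma)\le H\qquad\text{and}\qquad\min_{f\in\mathcal F}\|f-v_\beta\|_\infty\le\epsilon(\beta)\quad\text{for all }\beta\in[0,\gamma].$$

Thus $d$ bits describe a state or a member of the architecture. The choice $H=K$ puts no restriction on the span, and $\epsilon(\beta)=\infty$ assumes nothing at $\beta$.

The *row* of a state $s$ consists of $s$ and the rewards and transition probabilities of all its actions.

**Definition 2.** A *sweeping algorithm with budget $B$* knows $S$, $\mathcal F$ and the parameters above. As a function of these, it fixes an order on $S$. It has $B$ bits of memory, initially zero. To *read* a row is to replace the memory by an arbitrary function of the memory and that row. A *sweep* reads all rows in the fixed order.

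At each time step, the algorithm reads the row of the current state and performs up to $B$ sweeps. It then chooses an action as a function of its memory and the current row. All these functions may be randomized and may depend on the time step and on the index of the sweep.

The definition covers finite-precision implementations of least-squares value and policy iteration, with sums taken over all states. It covers max-norm projection and approximate linear programming by constraint generation. It also covers simulation-based methods, since a sweep can serve a simulator call. In each case the memory and the number of sweeps must fit the budget. Computation is not counted, and neither is the scratch space used within one update.

The *loss* of an algorithm is the largest difference, over initial states $s$, between $v_\gamma(s)$ and its expected $\gamma$-discounted return. The *minimax loss* $e^*$ is the infimum, over sweeping algorithms, of the supremum of the loss over admissible problems.

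**Assumption 3.** For a sufficiently large universal constant $C_0$,

$$C_0\,(AdK/\epsilon_0)^{10}\le B\le\min\{2^{d/128},A^{K/128}\}.$$

Some upper limit on $B$ is necessary. With $2^d$ sweeps, or $2^d$ bits, one can test every member of $\mathcal F$ and find one with Bellman residual at most $2\epsilon(\gamma)$. By (1), its greedy policy loses at most $4\epsilon(\gamma)K$.

Let $m=\log_A B$. Following the decomposition in [15], define

$$e(\beta)=\underbrace{(\gamma-\beta)H}_{\text{discount error}}+\underbrace{\frac{\epsilon(\beta)}{m(1-\beta)}}_{\text{approximation error}},\qquad E=\min\Big\{1,\inf_{\beta\in[0,\gamma]}e(\beta)\Big\}.$$

**Theorem 4.** *There are universal constants $c,C>0$ such that, if Assumption 3 holds and $E\le H/m$, then*

$$c\,KE\le e^*\le C\,KE.$$

The condition $E\le H/m$ is automatic when $H\ge m$, and in particular when $H=K$. Taking $H=K$ and $\epsilon(\beta)=\infty$ for $\beta<\gamma$ gives

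$$e^*=\Theta\big(\min\{K,\ \epsilon(\gamma)K^2/\log_A B\}\big).$$

## 3 Error Bounds

We first transfer a guarantee from $\beta$ to $\gamma$. Bounds of this type, in terms of the variation of a value function, are known [9]. We include the short proof.

**Lemma 5.** *Let $\beta\le\gamma$. Then $\mathrm{sp}(v_\beta)\le2\,\mathrm{sp}(v_\gamma)$. If a stationary policy $\pi$ satisfies $\|v_\beta-v^\pi_\beta\|_\infty\le\xi$, then*

$$\|v_\gamma-v^\pi_\gamma\|_\infty\le K\big[(\gamma-\beta)\,\mathrm{sp}(v_\beta)+(1-\beta)\xi\big].$$

*Proof.* We have

$$v_\gamma-(\gamma-\beta)\max v_\gamma\le L_\beta v_\gamma\le v_\gamma-(\gamma-\beta)\min v_\gamma.$$

By (1), $\mathrm{sp}(v_\beta-v_\gamma)\le\frac{\gamma-\beta}{1-\beta}\mathrm{sp}(v_\gamma)$, which gives the first claim.

Every stationary policy $\sigma$ satisfies $v^\sigma_\gamma=v^\sigma_\beta+(\gamma-\beta)(I-\gamma P_\sigma)^{-1}P_\sigma v^\sigma_\beta$. Applying this to a $\gamma$-optimal policy and to $\pi$ gives

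$$v_\gamma\le v_\beta+(\gamma-\beta)K\max v_\beta,\qquad v^\pi_\gamma\ge v_\beta-\xi+(\gamma-\beta)K(\min v_\beta-\xi).$$

Subtract, and use $1+(\gamma-\beta)K=(1-\beta)K$. $\square$

### 3.1 Approximation Error Bound

Fix $\beta\le\gamma$, a tolerance $\tau\in(0,1]$ and a number $J\ge2$. Finding one function whose Bellman residual is small at every state is too expensive. We look instead for a set of functions in which, at every state, most members have a small residual. We then combine the members of this set.

A row may be too long to remember, so we first compress it.

**Lemma 6.** *The row of each state $s$ has a sketch of $O(Ad^2K^2/\tau^2)$ bits that determines numbers $\hat Lf(s)$ with $|\hat Lf(s)-L_\beta f(s)|\le\tau$ for all $f\in\mathcal F$.*

*Proof.* For each action, draw $\lceil4dK^2/\tau^2\rceil$ independent successors. By Hoeffding's inequality, the probability that the empirical mean of some $f\in\mathcal F$ errs by more than $\tau/2$ is at most $2^{d+1}e^{-2d}<1$. A good sample therefore exists. Store $s$, the lexicographically first good sample for each action, and the rewards rounded to within $\tau/2$. Let $\hat Lf(s)$ be the backup computed from these data. $\square$

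We say that $s$ *rejects* $f$ if $|f(s)-\hat Lf(s)|>3\tau$. Set

$$\alpha=\min\Big\{\frac{\tau}{K},\frac1{4J}\Big\},\qquad\eta=\frac{(1-\beta)\ln J}{7\tau}.$$

**Procedure.** Start with $V=\mathcal F$ and repeat the following round.

1. If $V$ is empty, report failure. Otherwise let $n_0=|V|$.
2. Perform one sweep. Whenever a state rejects at least $\alpha n_0/2$ members of the current $V$, remove them from $V$.
3. While $|V|>n_0/2$, let $\bar f$ be the average of the members of $V$, and let
$$V'=\Big\{f\in V:\ f\le\bar f+\frac{6\tau}{1-\beta}\ \text{ at every state}\Big\}.$$
If $|V\setminus V'|\ge\alpha n_0/2$, replace $V$ by $V'$. Otherwise stop and return
$$\tilde v(s)=\frac1\eta\ln\Big(\frac1{|V'|}\sum_{f\in V'}e^{\eta f(s)}\Big).$$

The ingredients have precedents. Halving comes from [13], elimination by Bellman errors is used in [7], and thresholded removal during a pass is used in streaming set cover [4]. Convexity of the Bellman inequalities underlies approximate linear programming [5]. Exponential averages of value functions appear in O'Donoghue's work on exploration [14]. Step 3 connects the last two. The ordinary average certifies an upper bound on $v_\beta$, and this bound keeps a few rejected functions from dominating the exponential average.

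**Theorem 7.** *On every problem, the procedure ends after at most $d+1$ sweeps and uses $O(Ad^3K^3J/\tau^3)$ bits. It does not fail if some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-v_\beta\|_\infty\le\tau$. Whenever it returns $\tilde v$, a policy $\pi$ greedy for $\tilde v$ under $L_\beta$ satisfies*

$$\|v_\beta-v^\pi_\beta\|_\infty\le\xi:=\frac{10\tau}{1-\beta}+\frac{14\tau}{(1-\beta)^2\log_A J},$$

*and moreover $\mathrm{sp}(v_\beta-\tilde v)\le\xi$.*

*Proof.* **Resources.** A round that neither fails nor returns at least halves $|V|$, so there are at most $d+1$ sweeps. Each removal deletes at least $\alpha n_0/2$ functions, so a round has at most $2/\alpha$ removals.

The memory holds the list of removals, with markers between rounds. A removal in Step 2 is recorded by its sketch. A removal in Step 3 needs only a marker, because it does not consult the MDP. This list determines $V$, $n_0$ and $\tilde v$. The memory bound follows from Lemma 6 and $1/\alpha\le4JK/\tau$.

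**The average bounds $v_\beta$ from above.** Consider any iteration of Step 3. Every state rejects fewer than $\alpha n_0/2<\alpha|V|$ members of $V$, because $V$ has only shrunk since that state was read. If $s$ does not reject $f$, then

$$|f(s)-L_\beta f(s)|\le4\tau.\tag{3}$$

For every $f\in\mathcal F$ we have $L_\beta f-f\le K$. Convexity of $L_\beta$ now gives

$$L_\beta\bar f\le\frac1{|V|}\sum_{f\in V}L_\beta f\le\bar f+4\tau+\alpha K\le\bar f+5\tau.$$

By (1),

$$v_\beta\le\bar f+\frac{5\tau}{1-\beta}.\tag{4}$$

If $f^\circ$ exists, its Bellman residual is at most $2\tau$, so no state rejects it. By (4), Step 3 never removes it either. Hence the procedure does not fail.

**The exponential average bounds $v^\pi_\beta$ from below.** Suppose that the procedure returns. From here on we do not use $f^\circ$. Let $\mathbf E$ denote the average over $f\in V'$. Since $|V\setminus V'|<\alpha|V|$, Jensen's inequality gives

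$$\tilde v\ge\mathbf Ef\ge\bar f-\alpha K\ge\bar f-\tau.\tag{5}$$

Every $f\in V'$ therefore satisfies $f\le\tilde v+7\tau/(1-\beta)$, that is, $e^{\eta f}\le Je^{\eta\tilde v}$.

Fix a state $s$. It rejects at most a fraction $\alpha/(1-\alpha)\le1/(2J)$ of $V'$. The rejected functions thus contribute at most half of $\mathbf Ee^{\eta f(s)}=e^{\eta\tilde v(s)}$. Applying (3) to the others,

$$\begin{aligned}
\tfrac12e^{\eta\tilde v(s)}
&\le e^{4\eta\tau}\,\mathbf Ee^{\eta L_\beta f(s)}\\
&\le e^{4\eta\tau}\sum_ae^{\eta r(s,a)}\,\mathbf E\prod_{s'}\big(e^{\eta f(s')}\big)^{\beta P(s'|s,a)}\\
&\le e^{4\eta\tau}\sum_ae^{\eta r(s,a)}\prod_{s'}\big(e^{\eta\tilde v(s')}\big)^{\beta P(s'|s,a)}\\
&\le Ae^{4\eta\tau}e^{\eta L_\beta\tilde v(s)}.
\end{aligned}$$

The third line is Hölder's inequality, which applies because the exponents sum to $\beta\le1$. Hence $L_\beta\tilde v\ge\tilde v-\delta$, where

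$$\delta=4\tau+\frac{\ln(2A)}{\eta}\le4\tau+\frac{14\tau}{(1-\beta)\log_AJ}.$$

Combining (1), (4) and (5),

$$\tilde v-\frac{\delta}{1-\beta}\le v^\pi_\beta\le v_\beta\le\tilde v+\frac{6\tau}{1-\beta}.$$

The two ends differ by at most $\xi$, which proves both claims. $\square$

For linear architectures, the idea behind (4) gives a perceptron-type method whose updates are as cheap as ordinary backups. We state it in real arithmetic.

**Proposition 8.** *Let $v_\theta(s)=\phi(s)^\top\theta$ with $\|\phi(s)\|_2\le1$. Suppose that $\|v_{\theta^\circ}-v_\beta\|_\infty\le\tau$ for some $\theta^\circ$ with $\|\theta^\circ\|_2\le\Lambda$. Given $\tau$, a method that stores a constant number of vectors of the dimension of $\theta$ finds, in at most $4\Lambda^2/\tau^2+1$ sweeps, a vector $\theta$ whose greedy policy satisfies $\|v_\beta-v^\pi_\beta\|_\infty\le8\tau/(1-\beta)^2$.*

*Proof.* Start from $\theta=0$. Each sweep determines which of the following cases applies.

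(a) For some $(s,a)$, the vector $y=\phi(s)-\beta\sum_{s'}P(s'|s,a)\phi(s')$ satisfies $y^\top\theta<r(s,a)-3\tau$.

(b) Case (a) does not hold, but $v_\theta(s)-L_\beta v_\theta(s)>5\tau/(1-\beta)$ for some $s$. Then let $y=-\phi(s)$.

In either case add $\tau y/4$ to $\theta$. If neither holds, stop.

We claim that $y^\top(\theta^\circ-\theta)\ge\tau$. In case (a), this follows from $y^\top\theta^\circ\ge r(s,a)-2\tau$. When (a) does not hold, (1) gives $v_\beta\le v_\theta+3\tau/(1-\beta)$. In case (b) we therefore have

$$v_{\theta^\circ}(s)\le L_\beta v_\beta(s)+\tau\le L_\beta v_\theta(s)+\frac{3\tau}{1-\beta}+\tau\le v_\theta(s)-\tau.$$

Since $\|y\|_2\le2$, each update decreases $\|\theta-\theta^\circ\|_2^2$ by at least $\tau^2/4$. At termination, (1) gives $v_\beta\le v_\theta+3\tau/(1-\beta)$ and $v^\pi_\beta\ge v_\theta-5\tau/(1-\beta)^2$. $\square$

### 3.2 Global Error Bound

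The bounds of Theorem 7 hold whenever the procedure returns, even if the tolerance was only a guess. This allows us to select the discount factor automatically.

**Theorem 9.** *Let $B\ge C_0(AdK/\epsilon_0)^{10}$. There is a deterministic algorithm with budget $B$ that uses neither $H$ nor the error profile, performs at most $d+1$ sweeps in total, and then follows a stationary policy. On every admissible problem, its loss is at most*

$$K\inf_{\beta\in[0,\gamma]}\left[2(\gamma-\beta)H+120\,\epsilon(\beta)+\frac{672\,\epsilon(\beta)}{m(1-\beta)}\right].$$

*Proof.* Let $J=\sqrt B$. Run the procedure for every pair $(\beta',\tau)$ of the form $\beta'=\gamma-i\epsilon_0/K^2\ge0$ and $\tau=2^j\epsilon_0\le1$, with integers $i,j\ge0$. These $O(K^2/\epsilon_0^2)$ runs share the same sweeps. Together they use $O((AdK/\epsilon_0)^5\sqrt B)$ bits, which is at most $B$ for a large enough $C_0$.

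Give each run that returns the score

$$\Gamma=(\gamma-\beta')\,\mathrm{sp}(\tilde v)+2(1-\beta')\xi.$$

Follow the greedy policy of a run with the smallest score, or any fixed policy if no run returns. By Theorem 7, $|\mathrm{sp}(\tilde v)-\mathrm{sp}(v_{\beta'})|\le\xi$. Lemma 5 then shows that the policy of a run loses at most $K\Gamma$, and that

$$\Gamma\le2(\gamma-\beta')H+3(1-\beta')\xi.\tag{6}$$

Now fix $\beta$. If $\epsilon(\beta)>1/4$, the claimed bound exceeds $K$ and is trivial. Otherwise, let $\beta'$ be the smallest grid point with $\beta'\ge\beta$, and choose $\tau\in[2\epsilon(\beta),4\epsilon(\beta))$ from the grid. By (2), $v_{\beta'}$ is within $\epsilon(\beta)+\epsilon_0\le\tau$ of $\mathcal F$, so this run returns. Since $1-\beta\le2(1-\beta')$,

$$(1-\beta')\xi=10\tau+\frac{28\tau}{m(1-\beta')}\le40\epsilon(\beta)+\frac{224\epsilon(\beta)}{m(1-\beta)}.$$

Substituting into (6) completes the proof. $\square$

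## 4 Bound Tightness

We prove the lower bound for a wider class of algorithms, which includes multi-step backups. An algorithm has *lookahead* $\ell$ if, whenever it sees the row of $s$, it also sees the rows of all states reachable from $s$ in at most $\ell-1$ steps. Definition 2 is the case $\ell=1$.

**Theorem 10.** *Let $\ell\ge1$ be an integer and let $M=\max\{\ell,m\}$. Suppose that $B\ge C_0(AdK/\epsilon_0)^{10}$, $128M\le K$ and $128\,\ell M\log_2A\le d$. Define*

$$E_\ell=\min\left\{1,\ \frac HM,\ \inf_{\beta\in[0,\gamma]}\left[(\gamma-\beta)H+\frac{\epsilon(\beta)}{\ell M(1-\beta)}\right]\right\}.$$

*Every sweeping algorithm with budget $B$ and lookahead $\ell$ loses at least $KE_\ell/1024$ on some admissible problem with deterministic transitions.*

We use the following result, a standard source of memory lower bounds for data streams [1].

**Theorem 11** (Unique disjointness [10, 17]). *There is a universal constant $c_0>0$ with the following property. Two players hold sets $X,Y\subseteq\{1,\dots,N\}$ with $|X\cap Y|\le1$. Every protocol with shared randomness that decides whether $X\cap Y=\emptyset$, with error probability at most $1/3$ on each such input, exchanges at least $c_0N$ bits in the worst case.*

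As in lower bounds for simulators [11], our MDP contains a tree with one good exit. Here, however, no single row identifies that exit. Each exit leads to a rewarding loop, and all loops but one are broken somewhere. A short visit to a broken loop pays about as much per step as optimal behavior does. Broken loops are therefore nearly invisible in the optimal value function, and a small architecture can represent it.

### 4.1 The Hard Problems

Set

$$n=16\lceil M\rceil,\quad N=A^{n-1},\quad h=\lfloor H/2\rfloor,\quad b=\frac{E_\ell}{256},\quad\rho(\beta)=\frac1{1+\beta^h},\quad\bar r=\rho(\gamma).$$

Then $16\ell\le n\le32M\le K/4$ and $N\ge B^{15}$. Also $H/4\le h\le K/2$, so $\gamma^h\ge1/2$ and $\bar r+b\le1$.

The state set consists of a hub $o$, a tree, a detour, and a pool $Z$ of $2\ell N$ states. A *layout* names the pool states $z_{x,i}$, for $1\le x\le N$ and $1\le i\le2\ell$. The states $z_{x,1},\dots,z_{x,2\ell}$ form *loop* $x$. Each pool state is either *open* or *closed*, and the hub is closed.

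- **Tree.** The tree has $n-1$ levels of decision nodes with $A$ actions each, and hence $N$ exits. Every action pays $\bar r$. Exit $x$ leads to $z_{x,1}$.
- **Closed states.** Action 1 pays $\bar r$ and moves to the root of the tree.
- **Open states.** Action 1 pays $\bar r+b$ and moves to the next state of the loop, cyclically.
- **Detour.** At the hub and at all pool states, every other action starts one common forced path of $2h$ steps that ends at the hub. Its first $h$ steps pay 1 and its last $h$ steps pay 0. It has $2h-1$ interior states.

Under the discount factor $\beta$, the detour is worth the same as a constant reward $\rho(\beta)$ over its duration. It is neutral at $\gamma$ and becomes attractive at lower discount factors:

$$\rho(\beta)-\bar r\ge\frac{\gamma^h-\beta^h}{4}\ge\frac{1-e^{-h(\gamma-\beta)}}{8}\ge\frac{\min\{1,(\gamma-\beta)H\}}{64}.\tag{7}$$

For an exit $w$ and a set $U\subseteq Z$ of size $2\ell$, let $f_{\beta,w,U}$ be the optimal $\beta$-discounted value function when loop $w$ occupies $U$, all of $U$ is open, and the rest of the pool is closed.

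**Lemma 12.** *The function $f_{\beta,w,U}$ depends on the layout only through $w$ and $U$. Suppose that $w$ is the only fully open loop and that it occupies $U$. Then $\mathrm{sp}(v_\gamma)\le H$, and for all $\beta\le\gamma$,*

$$\|v_\beta-f_{\beta,w,U}\|_\infty\le\begin{cases}0&\text{if }\rho(\beta)\ge\bar r+b,\\ 2\ell nb(1-\beta)&\text{otherwise.}\end{cases}$$

*Proof.* Let $\lambda=(\bar r+b)/(1-\beta)$ and $\mu=\rho(\beta)/(1-\beta)$. Eliminate the tree and the detour from the optimality equations. On $Z\cup\{o\}$, the value is then the larger of the detour value $(1-\beta^{2h})\mu+\beta^{2h}v(o)$ and the value of action 1. The latter equals

$$\bar r\,\frac{1-\beta^n}{1-\beta}+\beta^n\max_xv(z_{x,1})$$

at a closed state, and $(1-\beta)\lambda+\beta v(\text{next state})$ at an open state. These equations define a contraction, so their solution is unique.

If $\mu\ge\lambda$, the constant $\mu$ is the solution.

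If $\mu<\lambda$, let

$$u=\max\Big\{\mu,\ \lambda-b\,\frac{1-\beta^n}{1-\beta}\Big\}\in[\lambda-nb,\lambda].$$

Assign $\lambda$ to the states of loop $w$. To any other state that is $j\ge0$ steps before the next closed state, assign $\lambda-\beta^j(\lambda-u)$. Closed states thus receive $u$. The detour value is at most $u$, with equality if $u=\mu$. Action 1 at a closed state has value $\lambda-b(1-\beta^n)/(1-\beta)$. Action 1 at an open state reproduces the assigned value, which is at least $u$. Hence the assignment is the solution.

The same computation applies to $f_{\beta,w,U}$, with $j=0$ everywhere outside $U$. In general $j<2\ell$, so the two solutions differ by at most $(1-\beta^j)(\lambda-u)\le2\ell(1-\beta)nb$. Values in the tree and the detour follow by backward induction, which does not increase this difference. This proves the claims about $f_{\beta,w,U}$.

At $\beta=\gamma$ we have $\mu<\lambda$. Values on the pool and the hub lie in $[\lambda-nb,\lambda]$, and values on the tree lie in $[\lambda-2nb,\lambda]$. Values on the detour lie in $[\gamma^hu,u]\subseteq[u-h,u]$. Thus $\mathrm{sp}(v_\gamma)\le h+2nb\le H/2+H/4$. $\square$

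Let $\mathcal F$ consist of all functions $f_{\beta,w,U}$ for which $\beta\in[0,\gamma]$ is a multiple of $\epsilon_0/(2K^2)$. Neither $S$ nor $\mathcal F$ depends on the layout or on which states are open.

**Lemma 13.** *If exactly one loop is fully open, the problem is admissible.*

*Proof.* We have $|S|\le2h+N+2\ell N\le BN\le A^{33M}$. There are at most $B$ grid values of $\beta$, so $|\mathcal F|\le(BN)^{2\ell+1}\le A^{99\ell M}$. Both are at most $2^d$. Lemma 12 gives the span bound.

Fix $\beta\le\gamma$. We claim that $\|v_\beta-f_{\beta,w,U}\|_\infty\le\epsilon(\beta)/3$. By Lemma 12, we may assume that $\rho(\beta)-\bar r<b$. Then (7) gives $(\gamma-\beta)H<E_\ell/4$. By the definition of $E_\ell$,

$$\epsilon(\beta)\ge\tfrac34E_\ell\,\ell M(1-\beta)=192\,b\ell M(1-\beta)\ge6\ell nb(1-\beta),$$

and the claim follows from Lemma 12. By (2), rounding $\beta$ down to the grid changes $f_{\beta,w,U}$ by at most $\epsilon_0/2\le\epsilon(\beta)/2$. $\square$

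### 4.2 The Reduction

*Proof of Theorem 10.* Fix an algorithm, and consider the order that it chooses for $S$ and $\mathcal F$. Choose a layout in which all states $z_{x,i}$ with $i\le\ell$ precede all those with $i>\ell$.

Given sets $X,Y\subseteq\{1,\dots,N\}$, let $z_{x,\ell}$ be open exactly when $x\in X$, and let $z_{x,2\ell}$ be open exactly when $x\in Y$. Call these states *gates*. All other pool states are open. If $X\cap Y=\{w\}$, the problem is admissible by Lemma 13. Suppose that the algorithm loses less than $bK/4$ on every such problem.

**The algorithm must find $w$.** Start at the hub. Call a step a *bonus step* if it takes action 1 at an open state. Detours are neutral at $\gamma$, so the return of any trajectory is $\bar rK$ plus $b$ times the discounted number of bonus steps. Going directly to loop $w$ makes this number $\gamma^nK\ge3K/4$.

A visit to a loop other than $w$ contains fewer than $2\ell$ bonus steps. It is immediately preceded by $n$ steps that lead from a closed state through the tree, and these blocks of $n$ steps are disjoint. The discounted number of bonus steps outside loop $w$ is therefore at most $(2\ell/n)K\le K/8$.

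Let $T=\lceil3K\rceil$, and let $p$ be the probability of entering loop $w$ by time $T$. The expected discounted number of bonus steps in loop $w$ is at most $(p+\gamma^T)K\le(p+1/8)K$. The loss is thus at least $bK(1/2-p)$, which forces $p>1/4$.

**Finding $w$ solves disjointness.** Alice holds $X$ and Bob holds $Y$. Every gate is at least $\ell$ steps away from every state outside the pool. Within a loop, the two gates are $\ell$ steps apart. Consequently, what the algorithm sees at $z_{x,i}$ depends only on $X$ if $i\le\ell$, and only on $Y$ if $i>\ell$. What it sees outside the pool depends on neither set.

The players simulate $T$ steps from the hub. In each step, a player who can do so performs the read at the current state and sends the memory to the other. For each sweep, Alice processes the order up to her last pool state and sends the memory. Bob processes the remainder and sends it back. A player who can see the current row then chooses the action and announces the next state. If this state lies in loop $x$, they exchange two bits to test whether $x\in X\cap Y$.

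One step costs at most $2B^2+B+d+2\le4B^2$ bits. The simulation is well defined also when $X$ and $Y$ are disjoint.

The players repeat the simulation four times independently, and report an intersection only if they find one. They never err on disjoint sets. On uniquely intersecting sets, they err with probability at most $(3/4)^4<1/3$. They exchange at most $16TB^2\le64B^3$ bits. Since $N\ge B^{15}$ and $B\ge C_0$, this contradicts Theorem 11 when $C_0$ is large enough. The loss is therefore at least $bK/4=KE_\ell/1024$ on some admissible problem. $\square$

*Proof of Theorem 4.* Assumption 3 gives the hypotheses of Theorem 10 with $\ell=1$ and $M=m$. Since $E\le H/m$, we have $E_1=E$, and the lower bound follows.

The upper bound is trivial if $E=1$. Otherwise choose $\beta$ with $e(\beta)\le2E$. Then $\gamma-\beta\le2/m$, and $m\le K$ gives $m(1-\beta)\le3$. Hence $\epsilon(\beta)\le3\epsilon(\beta)/(m(1-\beta))$, and Theorem 9 bounds the loss by $1032\,Ke(\beta)\le2064\,KE$. $\square$

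*Remark* 14. The same lower bound holds if the algorithm is given a linear architecture of dimension $O(dK^4/\epsilon_0^2)$ in place of $\mathcal F$. We use nearly orthogonal features, as in [6].

Partition $S$ into the levels of the tree, the pool, and singletons. Each $f_{\beta,w,U}$ equals a function that is constant on every part, plus corrections $c_s\in[0,K]$ at no more than $n+2\ell\le K$ states. Normalized random sign vectors give unit vectors $\psi(s)$ of the stated dimension whose pairwise inner products are at most $\epsilon_0/(2K^2)$ in absolute value. Take as features $\psi$ and the indicators of the parts. The weight vector $\sum_sc_s\psi(s)$ reproduces the corrections to within $\epsilon_0/2$, which replaces the rounding error in Lemma 13. These features do not depend on the layout or on $X$ and $Y$, so the reduction is unchanged.

## 5 Small Span

Petrik and Scherrer discuss two models for the error: one that is constant in $\beta$, and one that grows like $1/(1-\beta)$. We apply both to the optimal value function, and compute the minimax loss for each.

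**Corollary 15.** *Let Assumption 3 hold, and let $\epsilon(\beta)=\epsilon_0/(1-\beta)^a$ with $a\in\{0,1\}$. Define*

$$x=\Big(\frac{\epsilon_0}{mH}\Big)^{1/(a+2)},\qquad G=\min\Big\{\frac{\epsilon_0K^{a+1}}{m},\ Hx\Big\}.$$

1. *If $2G\le\min\{1,H/m\}$, then $e^*=\Theta(KG)$, and $\beta=\min\{\gamma,1-x\}$ minimizes $e(\beta)$ to within a factor of 8.*
2. *If $H=K$, then $e^*=\Theta(K\min\{1,e(\gamma)\})$.*

*Proof.* We have $e(\beta)=(\gamma-\beta)H+Hx^{a+2}/(1-\beta)^{a+1}$. If $x\le1/K$, then $e(\gamma)=G$. Otherwise $e(1-x)\le2Hx=2G$.

For the converse, suppose first that $1-\beta\le2/K$. Then $e(\beta)\ge e(\gamma)/4\ge G/4$. Suppose next that $1-\beta>2/K$, so that $\gamma-\beta\ge(1-\beta)/2$. Then $e(\beta)\ge Hx/2$, by the first term if $1-\beta\ge x$ and by the second term otherwise. When $H=K$, this case also gives $e(\beta)>1$. Both parts now follow from Theorem 4. $\square$

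Part 2 supports the caution expressed in [15]. For these profiles, and with no restriction on the span, lowering the discount factor improves the worst-case loss by at most a constant factor.

Part 1 shows that a small span changes the conclusion. Once $K$ exceeds $1/x$, an optimal planning horizon is $(H\log_AB/\epsilon_0)^{1/(a+2)}$. It grows with the accuracy of the architecture, and slowly with the memory.

As an example, let $A=2$, $H=2$, $d=\lceil K\rceil$ and $\epsilon_0=2/K$. Let $B$ be a sufficiently large fixed power of $K$, and let $K$ grow.

| Accuracy $\epsilon_0$ is assumed | Budget | Minimax loss |
|---|---|---|
| at $\gamma$ only | $B$ | $\Omega(K/\log K)$ |
| at every $\beta\le\gamma$ | $B$ | $\Theta\big(\sqrt{K/\log K}\big)$ |
| at $\gamma$ only | $2^d$ | $O(1)$ |

The three lines follow from Theorem 10, Corollary 15, and the remark after Assumption 3. In this example the model is exact, and the benefit of a lower discount factor comes from the limit on memory and sweeps.

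The span condition is related to the sparse rewards of [15]. Their assumption bounds the reward accumulated up to time $t$ by $t/q$, for a constant $q$. Suppose in addition that, from each state, some policy accumulates at least $t/q-H$ in expectation for every $t$. Then the identity $v^\pi_\gamma=(1-\gamma)\sum_t\gamma^t\,\mathbf E\big[\sum_{i\le t}r_i\big]$ gives $\mathrm{sp}(v_\gamma)\le H$. We do not claim this additional property for Tetris.

## 6 Conclusion and Future Work

Under the conditions of Theorem 4, the trade-off between discount error and approximation error gives the minimax loss of sweeping algorithms up to universal constants. The quadratic dependence on the horizon is attainable for every finite architecture, and a polynomial budget can save only a logarithmic factor of it. When the span is small and the architecture is accurate at lower discount factors, an automatically selected discount factor achieves the optimal order of loss.

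Three questions remain. First, the lower bound uses one fixed order for all sweeps, and does not cover algorithms that read the whole model in an adaptively changing order. Second, the general procedure enumerates the architecture, and we do not know which nonlinear architectures admit an efficient version. Third, Theorem 4 is a worst-case statement over architectures. It would be useful to characterize those for which a polynomial budget suffices for a loss linear in the horizon.
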